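\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}

\title{Noise-Induced Navigation in Order-Optimal Time in Unknown Domains of Given Clearance and Volume, in Dimension Three and Higher}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Smooth noisy feedback can globally stabilize a fully actuated system that is reflected at obstacles, but non-convex obstacles may make convergence very slow. We show that this can be avoided in dimension $d\ge3$, without knowing the obstacles and with arbitrarily weak noise. Given $\rho$, $v$ and a noise bound, we construct one smooth time-invariant position feedback, with It\^o drift at most one, that makes the target asymptotically stable in the large in every smooth bounded connected domain containing it. If the domain has clearance $\rho$ and volume at most $v$, the expected settling time from every initial state is at most $C_dv/\rho^{d-1}$. For weak noise and large $v/\rho^d$, no control with the same bounds has a better worst-case order, even if it knows the domain, and laws of gradient type need a time quadratic in $v$. The result is an existence theorem and gives no bound on the derivatives of the feedback.
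\end{abstract}

\section{Introduction}

Topology often prevents a continuous deterministic feedback from steering every initial state to a goal \cite{KR,BB}. Noise offers a way around this. It has been combined with stochastic Lyapunov functions \cite{Nis}, with navigation functions for convex obstacles \cite{PR}, and with contraction of probability laws on manifolds \cite{Wu}. The closest work to ours is that of Elamvazhuthi \cite{Ela}. There, a linear drift and a noise amplitude $|x-x_{eq}|^2$ are shown to make $x_{eq}$ asymptotically stable in the large for the reflected diffusion in any smooth bounded connected domain. This law does not depend on the obstacles. It comes with no quantitative bound on the convergence time, and the experiments in \cite{Ela} show metastability that is only partly relieved by stronger noise. Minimizing the worst expected time to approach the target is proposed there as a direction for research.

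We solve this problem up to a dimensional constant, in dimension $d\ge3$ and in the worst case over domains of clearance $\rho$ and volume at most $v$. Our law depends on $\rho$, $v$ and the permitted noise level, but not on the domain. It retains the stability conclusion of \cite{Ela}, has It\^o drift at most one, and settles in expected time $O(v/\rho^{d-1})$, with a constant that does not grow as the noise is reduced (Theorem~\ref{thm:main}). For weak noise and large $v/\rho^d$ this order is optimal among all controls with the same bounds, and the law of \cite{Ela} does not attain it for any choice of gains (Theorem~\ref{thm:lower}).

The construction has two parts: i) a smooth vector field carries out a depth-first search, storing the history of the search in the position of the state and using the reflection as a touch sensor; ii) a network of thin fibers turns weak noise into rare macroscopic displacements, which restart the search if it is stuck. Several ingredients come from other settings. Depth-first search on a grid is used in \cite{BKS} for robots that have memory and a tactile sensor. For memoryless routing in planar convex subdivisions, quadratic time is unavoidable \cite{CDDM}. Encoding memory in position is a technique from the theory of oblivious robots with vision \cite{DFSVY}. That thin fibers produce nonlocal effects in dimension three is known in homogenization \cite{BeBo,CS}. Finally, as in \cite{Ela}, we pass from recurrence and local stability to global stability by Khasminskii's argument \cite{Kha}.

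\section{Euclidean Domains with Boundary}

Let $\Gamma\subset\R^d$ be a \emph{domain}, by which we mean a bounded connected open set with smooth boundary that contains the target $x_{eq}=0$. Write $n$ for its inward unit normal and $B_r$ for the open ball of radius $r$ about $0$. For smooth $u:\R^d\to\R^d$ and $a:\R^d\to\R$, consider the It\^o equation
\begin{equation}\label{eq:sde}
dX=u(X)\,dt+a(X)\,dW+n(X)\,d\varphi .
\end{equation}
Here $W$ is a standard Brownian motion in $\R^d$, and $\varphi$ is the boundary local time that keeps $X$ in $\overline\Gamma$. The equation has a unique strong solution \cite{LS}. It is the Stratonovich model of \cite{Ela} with noise coefficients $a_i=a$ and drift $u-\frac12a\nabla a$. Our speed limit is imposed on $u$, the mean velocity.

\begin{definition}[Asymptotic stability in the large \cite{Kha}]
The origin is \emph{asymptotically stable in the large} if $\PP_x(\sup_t|X(t)|>\varepsilon)\to0$ as $x\to0$ for each $\varepsilon>0$, and $\PP_x(X(t)\to0)=1$ for each $x\in\overline\Gamma$.
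\end{definition}

\begin{definition}[Clearance and settling time]
A domain has \emph{clearance} $\rho$ if it contains $B_\rho$ and has an interior and an exterior tangent ball of radius $\rho$ at every boundary point. Let $\mathcal D(\rho,v)$ be the class of such domains with volume at most $v$. The \emph{settling time} is
\[
S=\inf\{s\ge0:\ |X(s+t)|\le\rho e^{-t/(4\rho)}\ \text{for all }t\ge0\}.
\]
\end{definition}

Every domain belongs to some $\mathcal D(\rho,v)$. There is no convexity assumption on the obstacles.

\begin{problem}
Find one pair $(u,a)$ with $|u|\le1$ and $|a|\le\bar a$ that stabilizes the origin in every domain and makes the supremum of $\E_xS$, over $\Gamma\in\mathcal D(\rho,v)$ and $x\in\overline\Gamma$, as small as possible.
\end{problem}

\section{Analysis}

\begin{theorem}\label{thm:main}
Let $d\ge3$ and $\rho,v,\bar a>0$. There are smooth $u$ and $a$ on $\R^d$, vanishing at the origin, with $|u|\le1$ and $0\le a\le\bar a$, such that:
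\begin{enumerate}
\item[(i)] in every domain, the origin is asymptotically stable in the large for \eqref{eq:sde};
\item[(ii)] for every $\Gamma\in\mathcal D(\rho,v)$ and every $x\in\overline\Gamma$,
\[
\E_xS\le C_d\,\frac{v}{\rho^{d-1}},
\]
where $C_d$ depends only on $d$.
\end{enumerate}
\end{theorem}

The proof occupies the rest of this section.

\subsection{Preliminaries}

Passing to $X(\rho t)/\rho$ replaces $(\rho,v,\bar a)$ by $(1,v/\rho^d,\bar a/\sqrt\rho)$. We therefore take $\rho=1$. We may assume that $\mathcal D=\mathcal D(1,v)$ is nonempty, so $v\ge|B_1|$. The letters $c,C$ denote positive constants depending only on $d$.

Let $\Gamma\in\mathcal D$. The tangent balls give
\begin{equation}\label{eq:geom}
|n(q)-n(q')|\le|q-q'|,\qquad (q-x)\cdot n(q)\le\tfrac12|q-x|^2
\end{equation}
for $q,q'\in\partial\Gamma$ and $x\in\overline\Gamma$. Also, $q'$ is within $\frac12|q-q'|^2$ of the tangent plane at $q$. The signed distance $D$ to $\partial\Gamma$, positive inside, satisfies $|\nabla^2D|\le2$ where $|D|\le\frac12$. For $0<t\le\frac12$, the set $\{D\ge t\}$ is a retract of $\Gamma$ and hence path connected. Each point of $\overline\Gamma$ lies in a closed unit ball contained in $\overline\Gamma$. By packing such balls, the $1$-neighborhood of $\Gamma$ has volume at most $Cv$, the boundary has area at most $Cv$, and $\Gamma\subset B_R$ with $R=Cv$.

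The $d$ integer vectors with one entry $2$ and all other entries $1$ form a basis of $\R^d$. Let $\mathcal E$ consist of their unit vectors and the negatives of these. Fix $\gamma\in(0,\frac12]$ such that every unit vector has inner product at least $2\gamma$ with some $e\in\mathcal E$. Let $\delta\le10^{-3}\gamma$ be a small dimensional constant, to be fixed in Lemma~\ref{lem:release}. For every $x\in\overline\Gamma$ there is $e\in\mathcal E$ with
\begin{equation}\label{eq:cone}
D(x+se)\ge\gamma s\qquad(0\le s\le3\delta).
\end{equation}
If $D(x)\le\frac14$, take $e\cdot\nabla D(x)\ge2\gamma$ and use the Hessian bound. Otherwise any $e$ will do.

Near a line with direction $e$, we write $s$ for the coordinate along the line and $y\in e^\perp$ for the displacement from it. We put $\hat y=y/|y|$ and let $n_y$ be the projection of $n$ on $e^\perp$.

\subsection{A Vector Field That Searches}

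Given a field $b$ and a time $T$, call $x\in\overline\Gamma$ \emph{good} if the solution of the reflected equation
\begin{equation}\label{eq:ode}
\dot x=b(x)+n(x)\dot\varphi
\end{equation}
starting at $x$ enters $B_{1/32}$ by time $T$. In \eqref{eq:ode}, $\dot\varphi=\max(-b\cdot n,0)$ at almost all times of contact with the boundary.

\begin{proposition}\label{prop:search}
There are $T\in[4,Cv]$ and a smooth compactly supported $b$, with $|b|\le2$ and $b(x)=-x$ on $\overline B_{3/4}$, that have the following property. Let $\Gamma\in\mathcal D$ and $e\in\mathcal E$, and suppose that $D(x+se)\ge\gamma\delta/3$ for all $s\in[\delta/2,\delta]$. Then $x+se$ is good for a set of such $s$ of measure at least $\delta/10$.
\end{proposition}

\begin{proof}
\emph{Step 1: grids.} Put $\ell=\gamma\delta/(100\sqrt d)$. A grid is the image of $\ell\mathbb Z^d$, together with its coordinate lines, under a rigid motion. Call it \emph{$\eta$-regular} for $\Gamma$ if two conditions hold. No boundary point is within $\eta$ of a vertex. At each boundary point within $\eta$ of a grid line, all $d$ coordinates of $n$ in the frame of the grid exceed $\eta$ in modulus.

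Choose the rotation and the shift uniformly at random. A given boundary point violates the conditions for $2\eta$ with probability at most $C\eta^d$. If some point violates them for $\eta$, then by \eqref{eq:geom} a set of area at least $c\eta^{d-1}$ violates them for $2\eta$. Thus $\eta$-regularity fails with probability at most $Cv\eta$. Fix $\eta<\ell$ so that this is at most $\frac14$.

Now discretize the uniform distribution finely and halve $\eta$. Since all our domains lie in $B_R$, we obtain a list of $J$ grids, repetitions allowed, at least half of which are $\eta$-regular for any given $\Gamma\in\mathcal D$. We may take $J>d+1$ prime, and no grid line parallel to a vector of $\mathcal E$.

\emph{Step 2: search trees.} A \emph{probe} tries a grid edge from the current vertex. It moves to the other endpoint if the edge lies in $\Gamma$, and otherwise stays put. Start at a vertex with $D\ge10\sqrt d\,\ell$. It is joined to $0$ by a path on which this inequality holds, and all edges of the grid cells met by that path lie in $\Gamma$. There are at most $Cv$ vertices in $\Gamma$. Hence depth-first search reaches a vertex in $B_{4/5}$ within $N=\lceil Cv\rceil$ probes, counting backtracking moves as probes.

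For a given grid and starting vertex, record the search as a binary decision tree, stopped on entering $B_{4/5}$ or at depth $N$. This tree does not depend on $\Gamma$.

\emph{Step 3: the skeleton.} Let $\varepsilon\ll\eta$; its size is fixed in Step 6. For $k\in\mathbb Z^d$, let $Q_k\subset Q_k'\subset Q_k''$ be the closed coordinate cubes with center $\varepsilon k$ and sides $(1-\frac1{2d})\varepsilon$, $(1-\frac1{3d})\varepsilon$ and $(1-\frac1{4d})\varepsilon$. Give them the label $k_1+\dots+k_d$ modulo $J$. Keep the cubes whose centers lie in $B_{R+1}$ and are farther than $10d\varepsilon$ from $B_{3/4}$ and from the lines of all $J$ grids. Each kept cube receives its own search tree, for the grid named by its label and a vertex nearest its center.

We represent this finite forest by directed segments. For each probe node, translate its edge by a vector shorter than $\varepsilon$, obtaining $[x_0,x_0+\ell e]$. Choose another axis $e'$ of the same grid, and form the \emph{feed}, \emph{probe} and \emph{return} segments
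\begin{gather*}
I_F=[x_0+\varepsilon e',x_0],\qquad I_P=[x_0,x_0+(\ell+\varepsilon)e],\\
I_R=[x_0+\ell e,x_0-\varepsilon e].
\end{gather*}
Join the end of $I_P$ to the start of the feed of the success child. Join the end of $I_R$ to the start of the feed of the failure child. These links are polygonal paths of length at most $C\varepsilon$, lying within $3\varepsilon$ of the relevant vertex.

The path leading to the root feed starts in the interior of $Q_k'\setminus Q_k$ on the ray $\varepsilon k+\R_+e_1$, where $e_1$ is the first coordinate vector. It follows this ray out of $Q_k''$ and continues through the gaps between the outer cubes. It has length at most $C$ and stays within $2\sqrt d\,\ell$ of $\varepsilon k$.

A leaf at a vertex of $B_{4/5}$ has no feed. The path leading to it is replaced by a terminal path of length at most $C$ in $B_{9/10}\setminus B_{3/4+\varepsilon}$, whose last segment points radially inward and ends on $\partial B_{3/4+\varepsilon}$. Other leaves are left as dead ends.

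Since $d\ge3$, generic translations and corners make all segments disjoint apart from the contacts just prescribed. No two consecutive segments of a path have opposite directions, and only the initial segments meet the kept cubes $Q_k''$.

\emph{Step 4: the field.} Begin with $-x$, cut off between $B_1$ and $B_2$. On each kept $Q_k'$, in coordinates about the line $\varepsilon k+\R e_1$, replace it by
\[
\frac{e_1-\lambda\kappa(s)y}{|e_1-\lambda\kappa(s)y|},
\]
and interpolate convexly inside $Q_k''$. Here $\kappa\ge0$ is smooth, equals $1$ near $Q_k$, and vanishes from slightly before the initial segment onward. Trajectories from $Q_k$ arrive near that segment in time at most $C\varepsilon$. They arrive as close to its axis as we wish if $\lambda$, which is chosen last, is large.

Give each segment $I$ a small width $w_I$, much smaller than the widths of its successors. For this purpose $I_R$ counts as a successor of $I_P$. Let $\chi_I$ be a cutoff equal to $1$ within $6w_I$ of $I$ and to $0$ beyond $7w_I$. The widths are so small that disjoint segments have disjoint supports, and that each support avoids $\overline B_{3/4}$ and the kept cubes its segment avoids. Going from the widest segment to the thinnest, replace $b$ by $\chi_Ib_I+(1-\chi_I)b$.

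The field $b_I$ is the unit direction of $I$, unless $I$ is a probe. On a probe of width $w$, with $s$ measured from $x_0$, we use
\[
b_I=f(|y|/w)\,e+g(|y|/w)\,\hat y\qquad(s\le\ell).
\]
Here $f$ and $g$ are smooth, with $|f|\le1$ and $0\le g\le1$, and
\begin{align*}
&f=1\text{ on }[0,2],&&f=-1\text{ on }[3,\infty),\\
&g=1\text{ on }[2,4],&&g=0\text{ outside }(1,5).
\end{align*}
For $s>\ell$ we interpolate convexly, so that $b_I=e$ when $s\ge\ell+\varepsilon/2$. The resulting $b$ is smooth, satisfies $|b|\le2$, and equals $-x$ on $\overline B_{3/4}$.

\emph{Step 5: trajectories follow the search.} Suppose that the grid of a kept cube is $\eta$-regular for $\Gamma$ and that $D(\varepsilon k)\ge\gamma\delta/4$. We show that every point of $Q_k$ is good. In this step, implied constants may depend on $\eta$ and on the skeleton, but not on $\Gamma$ or the widths. The inductive claim is that the trajectory joins each segment $I$ of its itinerary at distance $o(w_I)$ from the axis.

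The initial path, the terminal paths and the $\eta$-balls about visited vertices lie in $\Gamma$. Under translations shorter than $\eta$, a grid edge stays transversal to $\partial\Gamma$ and its endpoints stay off $\partial\Gamma$, so its number of crossings is constant. Thus $I_P$ has the same outcome as its edge, and a successful probe has an $\eta/2$-neighborhood inside $\Gamma$.

Consider a corner where $I$, with direction $e$, is followed by a segment with direction $e^+\ne-e$. Near the corner, $b$ is a convex combination of $e$ and $e^+$. Hence $(e+e^+)\cdot x$ increases at the rate $1+e\cdot e^+>0$. On the support of $\chi_I$ this quantity exceeds its value at the corner by at most $14w_I$. The trajectory therefore leaves that support after a time $O(w_I)$, and continues in the direction $e^+$ at distance $O(w_I)$ from the new axis. This proves the claim at corners.

Now consider a failed probe of width $w$, and let $q$ be its first crossing of $\partial\Gamma$. By regularity and \eqref{eq:geom}, crossings are at least $2\eta$ apart, and every boundary point within $7w$ of the probe is within $O(w)$ of a crossing. So the trajectory meets the boundary only within $O(w)$ of $q$, where
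\[
n=-\alpha e+\beta\omega+O(w),\qquad \alpha,\beta>\eta .
\]
Here $\omega\perp e$ is a fixed unit vector. Its component along a grid axis other than $e,e'$ exceeds $\eta$ in modulus. Let $\mathcal C\subset e^\perp$ be the convex cone of half-angle $\eta/2$ about $\omega$. We have
\[
\dot s=f+(e\cdot n)\dot\varphi,\qquad \dot y=g\hat y+n_y\dot\varphi .
\]
Initially $y=o(w)$, and $g=0$ while $|y|\le w$. Hence $y\in\mathcal C$ when $|y|$ first equals $w$. From then on $y$ stays in $\mathcal C$ and $\frac d{dt}|y|\ge g$.

While $|y|\le2w$ we have $\dot\varphi\ge1-\dot s$ and $\omega\cdot\dot y\ge\eta\dot\varphi/2$. After the first contact, $s$ can advance only by $O(w)$. It follows that $|y|$ reaches $2w$ in time $O(w)$, and then $4w$ within a further time $2w$. When $|y|\ge3w$ and $y\in\mathcal C$, we have $b\cdot n>0$ near $q$, so the reflection stops. The trajectory then travels back with $\dot s=-1$, with $y\in\mathcal C$ and $4w\le|y|\le5w$. It misses the feed by at least $\eta w$, which is much more than the width of the feed. It continues along $I_R$, as claimed.

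The trajectory thus follows the branch of the tree determined by $\Gamma$ and arrives at the end of a terminal path. From there $|x|$ decreases at a rate at least $\frac12$ until $x\in B_{3/4}$, and then $\dot x=-x$. For small widths, the total time to enter $B_{1/32}$ is at most $C+N(2\ell+C\varepsilon)$. Take $T\in[4,Cv]$ above this bound. The points of $\overline B_{3/4}$ are then good as well.

\emph{Step 6: counting.} Along a line with direction in $\mathcal E$, each coordinate spends a fraction $\frac1{2d}$ of every period in the gaps between the cubes $Q_k$. At least half of each period therefore lies in these cubes. One period changes the label by $\pm(d+1)$, so over $J$ periods all labels receive equal shares. Consequently, the parameters $s\in[\delta/2,\delta]$ for which $x+se$ lies in a cube with a regular grid have measure at least $\delta/8-CJ\varepsilon$.

If such a cube is kept, Step 5 applies to it. If it is discarded, the point lies in $\overline B_{3/4}$, or within $C\varepsilon$ of $\partial B_{3/4}$ or of a grid line. The last two cases account for measure $O(\sqrt\varepsilon)$, with a constant depending only on the grids and $R$. Choosing $\varepsilon$ small completes the proof.
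\end{proof}

Fix $b$ and $T$. For $0<\sigma\le1$, let $Y$ solve
\[
dY=b(Y)\,dt+\sigma\,dW+n(Y)\,d\varphi .
\]

\begin{lemma}\label{lem:robust}
For all sufficiently small $\sigma$ and all $\Gamma\in\mathcal D$, if $Y$ starts within $\sigma$ of a good point, then it enters $B_{1/16}$ by time $T$ with probability at least $\frac34$.
\end{lemma}

\begin{proof}
Let $(x(t),\bar\varphi)$ solve \eqref{eq:ode} from the good point. It\^o's formula and \eqref{eq:geom} give, for $t\le T$,
\[
\E\big[e^{-2\mathrm{Lip}(b)t-\varphi(t)-\bar\varphi(t)}|Y(t)-x(t)|^2\big]\le\sigma^2(1+dT).
\]
We have $\bar\varphi(T)\le2T$. It\^o's formula for a smooth truncation of $D$ gives $\E\varphi(T)\le CT$. Now apply Markov's inequality at a time when $x(t)\in B_{1/32}$.
\end{proof}

\subsection{Restarting the Search by Noise}

Fix $\sigma$ as in Lemma~\ref{lem:robust}. A trajectory that does not start near a good point may be trapped. We add fibers, at a spacing $h$, that move it elsewhere about once per time $T$. Every statement below holds for all sufficiently small $h$, uniformly in $\Gamma\in\mathcal D$.

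List each vector of $\mathcal E$ twice, as $e^1,\dots,e^{4d}$. The $j$th family of lines is $h(\xi_j+\mathbb Z^d)+\R e^j$. The directions are rational and $d\ge3$, so for fixed generic offsets $\xi_j$ distinct lines are at least $10c_0h$ apart. Here $c_0\le\frac1{10}$ is a small dimensional constant. Call a point \emph{clear} if its distance from every line is at least $c_0h$. Put
\[
t_h=h^2/\sigma^2,\qquad k_h=\lceil T/t_h\rceil,\qquad p=c_1/k_h,
\]
where the dimensional constant $c_1$ is fixed in Lemma~\ref{lem:hit}. Define $r$ and $\Lambda$ by
\begin{align*}
\Lambda&=\log(h/r)=1/p&&\text{if }d=3,\\
\Lambda&=1,\quad(r/h)^{d-3}=p&&\text{if }d\ge4.
\end{align*}
Then $r/h\to0$ as $h\to0$. A \emph{fiber} is the closed $r$-neighborhood of a line, and $K$ is the union of the fibers.

Let $m(y)=m_0\mu(|y|/r)$ on $\R^{d-1}$, where $\mu$ is a fixed cutoff equal to $1$ on $[0,\frac12]$ and to $0$ on $[1,\infty)$. Let $G_r$ be the Green function of $\frac{\sigma^2}2\Delta$ in the ball $|y|<c_0h$, evaluated between the center and radius $r$. Choose $m_0$ so that $G_r\int m=\delta$. Since $G_r\asymp\sigma^{-2}\Lambda r^{3-d}$,
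\begin{equation}\label{eq:m0}
m_0\le C\delta\sigma^2/(\Lambda r^2),
\end{equation}
with $C$ independent of $\delta$.

Let $\zeta:\R\to[0,1]$ be smooth and $16$-periodic, equal to $1$ on $[0,12]$ and to $0$ on $[13,15]$. For the two families with direction $e$, take $\zeta_j(x)=\zeta(x\cdot e/\delta)$ and $\zeta_j(x)=\zeta(x\cdot e/\delta+8)$, respectively. Let $\chi$ be a cutoff equal to $0$ on $B_{1/4}$ and to $1$ outside $B_{1/2}$. Set $m_j=m(y)\zeta_j\chi$ on the fibers of family $j$, and $m_j=0$ elsewhere. Define
\begin{gather*}
dZ=\Big(b+\sum_jm_je^j\Big)(Z)\,dt+\sigma\,dW+n(Z)\,d\varphi,\\
A(t)=\int_0^t\sum_jm_j(Z(t'))\,dt'.
\end{gather*}
Up to the hitting time $\tau_K$ of $K$, we have $Z=Y$ and $A=0$.

A point $x$ on the surface of a fiber of family $j$ is a \emph{launch point} if two conditions hold. The cylinder $\{|y|\le c_0h,\ -h\le s\le2\delta\}$, with $s$ measured from $x$, lies in $\Gamma\cap\{\zeta_j=1\}$. Also, $D(x+se^j)\ge\gamma\delta/3$ for $s\in[\delta/2,\delta]$.

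\begin{lemma}\label{lem:hit}
For suitable $c_0,c_1$ and every clear $x\in\overline\Gamma$,
\begin{gather*}
\PP_x(\tau_K\le k_ht_h)\le\tfrac14,\\
\PP_x\big(\tau_K\le k_ht_h,\ Y(\tau_K)\text{ is a launch point}\big)\ge c.
\end{gather*}
\end{lemma}

\begin{proof}
Measure length in units of $h$ and time in units of $t_h$, and put $\bar r=r/h$. Suppose first that $b=0$, so that $Y$ is reflected Brownian motion. We use two standard facts. The first is the Gaussian bound for the Neumann heat kernel \cite[Sec.~3.2]{Dav}. Its constants depend on $\Gamma$ only through a Sobolev extension constant, which the unit tangent balls control. In the present units it gives
\[
p_t(x,z)\le Ct^{-d/2}\exp\big(h^2t-|x-z|^2/(Ct)\big).
\]
The second concerns $G=\int_0^\infty e^{-t}p_t\,dt$ and a compact set $Q$ \cite[Chs.~2 and 4]{FOT}. Off $Q$, and almost everywhere on $Q$, we have $\E_xe^{-\tau_Q}=\int G(x,z)\mu_Q(dz)$. The measure $\mu_Q$ is carried by $Q$, and its mass is at most $\|F\|_{H^1}^2$ for any Lipschitz $F$ with $F\ge1$ on $Q$.

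Cut the fibers into pieces $Q$ of unit length. Then $\mu_Q$ has mass at most $Cp$. To see this, multiply a cutoff in $s$ by $\min(1,p\log_+(1/|y|))$ if $d=3$, and by $\min(1,(2-|y|/\bar r)_+)$ if $d\ge4$. The kernel $\int p_1(x,x')G(x',z)dx'$ is at most $Ce^{-|x-z|/C}$. The same bound holds for $G(x,z)$ when $|x-z|\ge c_0/2$. Summing over the pieces, we get
\begin{align}
\PP_x(\tau_K\le1)&\le Cp&&\text{for clear }x,\label{eq:up1}\\
\PP_x(Y\text{ meets }K\text{ during }[1,2])&\le Cp&&\text{for all }x.\label{eq:up2}
\end{align}
The Gaussian bound also lets us fix $c_0$ so small that, from any starting point, $Y(1)$ is clear with probability at least $\frac78$.

Next we show that, for clear $x$,
\begin{equation}\label{eq:low}
\PP_x(\tau_K\le1,\ Y(\tau_K)\text{ is a launch point})\ge cp.
\end{equation}
Take $e$ from \eqref{eq:cone}. For one of its two families, $\zeta_j=1$ from $\delta$ behind $x$ to $3\delta$ ahead of $x$, in the original units. A line of this family has a point $x_1$ within $\sqrt d$ of $x+C_0e$. If the dimensional constant $C_0$ is large, \eqref{eq:cone} shows that the ball $B(x+C_0e,\sqrt d+1)$ lies in the domain. It also shows that all points of the fiber surface in $B(x_1,5c_0)$ are launch points.

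Let $x_2$ be obtained by moving $x_1$ a distance $3c_0$ perpendicular to the line. With probability at least $c$, the path $x+W$ stays, during $[0,\frac12]$, within $c_0/4$ of a constant-speed parametrization of the polygon $x\to x+C_0e\to x_2$. This polygon lies in the closed domain, and the normals near it are almost equal. Evaluating the signed distance at contact times therefore gives $\varphi\le c_0/2$, and so $|Y(\frac12)-x_2|<c_0$. By \eqref{eq:up1}, we can also require that $K$ has not been hit, since $p\to0$.

From there, run Brownian motion for time $\frac12$ and kill it on leaving $B(x_1,5c_0)$. Its mean occupation time of the fiber is at least $c\bar r^{d-1}$. From any starting point, integration of the Newtonian kernel bounds this mean by $C\bar r^{d-1}/p$. By the strong Markov property, the fiber is hit with probability at least $cp$. This proves \eqref{eq:low}.

Now restore $b$, whose rescaled size is at most $2h/\sigma^2$. On $[0,2]$, the Girsanov densities in both directions have $L^\beta$ norm at most $\exp(C\beta h^2/\sigma^4)$. For $\beta=\log(1/p)$ this tends to $1$, while $p^{-1/\beta}$ is constant. By H\"older's inequality, \eqref{eq:up1}--\eqref{eq:low} persist with new dimensional constants. Also, $Y(1)$ is still clear with probability at least $\frac34$.

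By \eqref{eq:up1} and \eqref{eq:up2}, $\PP_x(\tau_K\le k_h)\le Cc_1$. Fix $c_1$ so that this is at most $\frac14$. For $1\le i<k_h$, the event that $\tau_K>i$ and $Y(i)$ is clear then has probability at least $\frac12$. Applying \eqref{eq:low} at these times gives disjoint events of total probability at least $(k_h-1)cp/2\ge cc_1/4$.
\end{proof}

The next lemma shows that a fiber cannot trap the state against an obstacle.

\begin{lemma}\label{lem:release}
Let $\delta$ be a small enough dimensional constant, and let $x\in\overline\Gamma$. With probability at least $\frac12$, the process $Z$ started at $x$ reaches a clear point within $30\delta$ of $x$ at a time $\theta\le h$ with $A(\theta)\le C$.
\end{lemma}

\begin{proof}
Constants in this proof do not depend on $\delta$. We may assume that $x$ is within $c_0h$ of a line, with direction $e$. Removing $b$ changes the law on $[0,h]$ by $o(1)$ in total variation, so we take $b=0$. Let $\theta$ be the exit time from the cylinder $U=\{|y|<c_0h,\ |s|<20\delta\}$, with $s$ measured from $x$. In $U$,
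\[
ds=dA+\sigma\,dW^s+(e\cdot n)\,d\varphi,\qquad dy=\sigma\,dW^y+n_y\,d\varphi .
\]
To exit through an end of $U$, the process must cross a stretch of length $2\delta$ on which it has no drift. This happens by time $h$ with probability $o(1)$. Since $t_h/h\to0$, Markov's inequality reduces the lemma to
\begin{equation}\label{eq:goal}
\E A(\theta)\le C\delta,\qquad \E\theta\le Ct_h .
\end{equation}
In what follows, stopping times are first truncated, and the truncation is then removed by monotone convergence.

\emph{Case 1: $|n_y|\ge\frac1{10}$ on all of $\partial\Gamma\cap\overline U$.} This includes the case where that set is empty. By \eqref{eq:geom}, some unit $\omega\perp e$ satisfies $\omega\cdot n\ge\frac1{20}$ on this set. Then $(e+20\omega)\cdot Z-A$ and $(\omega\cdot y+h)^2-\sigma^2t$ are submartingales up to $\theta$. This gives \eqref{eq:goal}.

\emph{Case 2: $|n_y|<\frac1{10}$ somewhere on that set.} Then $|n_y|\le\frac15$ at all boundary points within $100\delta$ of such a point. The line crosses $\partial\Gamma$ at a nearby point $q$, and $\partial\Gamma\cap\overline U$ lies in a graph over $y$, through $q$, of slope at most $\frac14$. On this graph $|n-n(q)|\le2|y|$, and $e\cdot n$ has constant sign and modulus at least $\frac12$. From any starting point in $U\cap\overline\Gamma$, the equation for $s$ gives
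\begin{equation}\label{eq:phi}
\E\varphi(\vartheta)\le C\big(\delta+\E A(\vartheta)\big)
\end{equation}
for all stopping times $\vartheta\le\theta$.

Choose a unit vector $\omega$ orthogonal to both $e$ and $n(q)$. Then $|\omega\cdot n|\le2|y|$ on the graph. Let $\vartheta$ be the exit time from $U\cap\{|y|<r'\}$. It\^o's formula for $(\omega\cdot y)^2$, together with \eqref{eq:phi}, gives
\begin{equation}\label{eq:exit}
\sigma^2\E\vartheta\le r'^2\big(1+4\E\varphi(\vartheta)\big)\le Cr'^2\big(1+\E A(\vartheta)\big).
\end{equation}
Take $r'=Mr$, with a dimensional constant $M$ to be chosen. Since $A(\vartheta)\le m_0\vartheta$, the bounds \eqref{eq:m0} and \eqref{eq:exit} imply
\begin{equation}\label{eq:visit}
\E A(\vartheta)\le CM^2\delta/\Lambda,
\end{equation}
provided that $M^2\delta$ is small.

We claim that, from $|y|=Mr$, the process leaves $U$ before returning to $|y|=r$ with probability at least $1/(2\Lambda)$. Move the origin to $q$. Let $e_+=\pm e$ point into $\Gamma$, and let $e_-$ be its mirror image in the tangent plane at $q$. Set
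\[
\Psi(z)=\int_0^1\big(|z-te_+|^{2-d}+|z-te_-|^{2-d}\big)\,dt .
\]
For $z\in\overline U\cap\overline\Gamma$ we have $|z|\le\frac12$ and $z\cdot e_+\ge-|y|/4$, and the angle between $z$ and $e_-$ is at least $\pi/4$. So $\Psi$ is harmonic there, off the axis. For $d\ge4$ we have $\Psi\asymp|y|^{3-d}$. For $d=3$, integration gives
\begin{align*}
\Psi&=-\log\big[(|z|-z\cdot e_+)(|z|-z\cdot e_-)\big]+O(1)\\
&=-2\log|y|+O(1).
\end{align*}
By symmetry, $n(q)\cdot\nabla\Psi=0$ on the tangent plane. A point $z$ of the graph has $|z|\asymp|y|$ and is within $|z|^2/2$ of that plane. Between $z$ and the plane, $|\nabla\Psi|\le C|z|^{2-d}$ and $|\nabla^2\Psi|\le C|z|^{1-d}$. Hence $|n\cdot\nabla\Psi|\le C|y|^{3-d}$ on the graph.

Start from $|y|=Mr$, and stop on reaching $|y|=r$ or leaving $U$. During this time $A$ does not grow. By \eqref{eq:phi}, the mean of $\Psi$ therefore changes by at most $C\delta r^{3-d}$. For $d\ge4$, the return probability is at most $C(M^{3-d}+\delta)$. For $d=3$, the final value of $\log(|y|/r)$ has mean at least $\log M-C$; it vanishes on return and never exceeds $\Lambda$. Choosing first $M$ large and then $\delta$ small proves the claim.

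The functional $A$ grows only during passages from $\{|y|\le r\}$ to the exit of $U\cap\{|y|<Mr\}$. By the claim, the mean number of these passages is at most $2\Lambda$. The strong Markov property and \eqref{eq:visit} give $\E A(\theta)\le C\delta$. Finally, \eqref{eq:exit} with $r'=c_0h$ gives $\E\theta\le Ct_h$.
\end{proof}

\begin{lemma}\label{lem:ride}
From any launch point, with probability at least $c$, the process $Z$ reaches a clear point within $\sigma$ of a good point at a time $\theta\le h$ with $A(\theta)\le C$.
\end{lemma}

\begin{proof}
Let $x$ be the launch point. If $x\in B_{5/8}$, use Lemma~\ref{lem:release}, since all points of $B_{3/4}$ are good. Otherwise $m_j=m(y)$ throughout the cylinder in the definition of a launch point. As before, we may remove $b$.

Let $y(t)=y(0)+\sigma W^y(t)$ with $|y(0)|=r$. Let $\theta$ be its exit time from $|y|<c_0h$, and put $\mathsf A=\int_0^\theta m(y(t))\,dt$. We first show that $\mathsf A$ has density at least $c/\delta$ on $(0,\delta]$.

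For a radial function $F$, let $HF$ be the Green potential of $mF$ in this ball. The operator $H$ is self-adjoint and nonnegative on the radial functions in $L^2$ of the probability measure $m\,dy/\int m$. By the mean value property, $HF=\delta\langle F,1\rangle$ at radius $r$. By the maximum principle and \eqref{eq:m0}, $\delta\le H1\le C\delta$ on $|y|\le r$. The spectral measure $\nu$ of the vector $1$ is therefore a probability measure on $[0,C\delta]$ with mean at least $\delta$. In particular, $\nu([\delta/2,C\delta])\ge c$.

Kac's moment formula \cite{FP} states that $\E\mathsf A^k=k!\,(H^k1)(y(0))$. Thus
\[
\E\mathsf A^k=k!\,\delta\int\lambda^{k-1}\nu(d\lambda)\qquad(k\ge1).
\]
The law $\delta^{-1}t\,\PP(\mathsf A\in dt)$ therefore has the moments of the $\nu$-mixture of the densities $t\lambda^{-2}e^{-t/\lambda}$. These moments determine it, because $\nu$ has bounded support. So on $(0,\infty)$ the variable $\mathsf A$ has density $\delta\int\lambda^{-2}e^{-t/\lambda}\nu(d\lambda)$. This is at least $c/\delta$ for $t\le\delta$.

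By Proposition~\ref{prop:search}, with probability at least $c$ we have $\mathsf A\le\delta$ and $x+\mathsf Ae^j$ good. Since $\E\theta\le t_h$, we can also require $\theta\le C_1t_h$ for a large dimensional constant $C_1$. The independent event that $|\sigma W^s|<h$ on $[0,C_1t_h]$ has probability at least $c$. On the intersection of these events, $Z$ stays in the cylinder up to time $\theta$ and is not reflected, and $A(\theta)=\mathsf A$. The point $Z(\theta)$ is clear and lies within $3h\le\sigma$ of $x+\mathsf Ae^j$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Let $\psi$ be smooth, equal to $1$ outside $B_{1/16}$, with $0<\psi(x)\le\min(1,C|x|^2)$ for $x\ne0$. Choose $\sigma\le\bar a$ small, then $h$ small, and set
\begin{equation}\label{eq:law}
u=\frac{b+\sum_jm_je^j}{2+\sum_jm_j},\qquad
a=\frac{\sigma\psi}{\big(2+\sum_jm_j\big)^{1/2}} .
\end{equation}
These functions are smooth, do not depend on $\Gamma$, and satisfy the stated bounds. Up to the hitting time $\tau$ of $\overline B_{1/16}$, the process $X$ is a time change of $Z$: time $t$ for $Z$ is time $2t+A(t)$ for $X$.

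Let $\Gamma\in\mathcal D$ and $x\in\overline\Gamma$. Consider the following four stages for $Z$.
\begin{enumerate}
\item It reaches a clear point, as in Lemma~\ref{lem:release}.
\item Within time $k_ht_h\le T+1$, it first meets $K$ at a launch point.
\item It reaches a clear point near a good point, as in Lemma~\ref{lem:ride}.
\item Within time $T$, it enters $B_{1/16}$ without meeting $K$.
\end{enumerate}
Given the preceding stages, each of the first three succeeds with probability at least $c$. The fourth succeeds with probability at least $\frac34-\frac14$, by Lemmas~\ref{lem:robust} and \ref{lem:hit}. When all four succeed, the elapsed value of $2t+A(t)$ is at most $CT$. Hence $\PP_x(\tau\le CT)\ge c$ for every $x$, and the Markov property gives
\begin{equation}\label{eq:tau}
\sup_{x\in\overline\Gamma}\E_x\tau\le Cv .
\end{equation}

On $B_{1/4}$ we have $u=-x/2$ and $a\le C\sigma|x|$. For small $\sigma$, the generator $L$ of \eqref{eq:sde} therefore satisfies
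\[
L|x|^2=-|x|^2+d\,a^2\le-\tfrac34|x|^2
\]
there. So $e^{3t/4}|X(t)|^2$ is a supermartingale until $X$ leaves $B_{1/4}$. Start in $\overline B_{1/16}$, and let $\vartheta$ be the first time at which $|X(t)|=\frac14e^{-t/4}$. Optional stopping gives $\E[e^{\vartheta/4};\vartheta<\infty]\le\frac1{16}$. In particular,
\[
\PP(\vartheta<\infty)\le\tfrac1{16},\qquad \E[\vartheta;\vartheta<\infty]\le\tfrac14 .
\]
Whenever $\vartheta<\infty$, wait for the next visit to $\overline B_{1/16}$ and try again. The settling time is at most the starting time of the first attempt with $\vartheta=\infty$. By \eqref{eq:tau}, $\E_xS\le\frac{16}{15}(Cv+\frac14)$. Undoing the scaling proves (ii).

For (i), let $\Gamma$ be any domain, and choose $r_0\le\frac14$ with $\overline B_{r_0}\subset\Gamma$. The same supermartingale gives stability in probability. It also shows that, from $\overline B_{r_0/2}$, the process either leaves $B_{r_0}$, which has probability at most $\frac14$, or converges to $0$. On $\overline\Gamma\setminus B_{r_0/2}$ the noise is uniformly nondegenerate, so $\overline B_{r_0/2}$ is reached almost surely from every point, as in \cite{Ela}. The strong Markov property now gives $X(t)\to0$ almost surely. \qed

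\section{Lower Bounds}

Call a law \emph{of gradient type} if, away from the origin, $a>0$ and $u=a^2\nabla\Phi$ for a smooth $\Phi$. In It\^o form, the law of \cite{Ela} with gains $\alpha,\sigma>0$ is $a=\sigma|x|^2$ and $u=(-\alpha+\sigma^2|x|^2)x$. It is radial, and hence of gradient type.

\begin{theorem}\label{thm:lower}
Let $d\ge3$, $v\ge C\rho^d$ and $\bar a^2\le\rho$, and put $T_*=v/\rho^{d-1}$. There are $\Gamma_1,\Gamma_2\in\mathcal D(\rho,v)$, contained in a cube of volume $Cv$, such that:
\begin{enumerate}
\item[(i)] from some $x\in\Gamma_1$, all progressively measurable controls with $|u|\le1$ and $|a|\le\bar a$ have $\E_xS\ge cT_*$;
\item[(ii)] every law of gradient type with $a\le\bar a$ on $\Gamma_1\cup\Gamma_2$ has $\sup_x\E_xS\ge cT_*^2/\bar a^2$ in at least one of the two domains.
\end{enumerate}
\end{theorem}

\begin{proof}
Again take $\rho=1$. Fold a smooth closed curve through $0$, of length $l\asymp v$, into a cube of volume $Cv$. Do this so that it has an embedded tubular neighborhood of radius $10$, and its derivatives of orders one to three in arclength are bounded by $C$. Let $\Gamma_1$ and $\Gamma_2$ be the tubes of radius $2$ about the arcs $[-3,7l/8]$ and $[l/8,l+3]$, with smoothly rounded ends. They belong to $\mathcal D(1,v)$ if $l/v$ is small enough.

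Let $s$ be the arclength parameter of the nearest point of the curve. On the common portion $l/4\le s\le3l/4$ we have $|\nabla s|\le2$ and $|\nabla^2s|\le C$, and $n\cdot\nabla s=0$ on its lateral boundary. Note also that $S$ is at least the hitting time of $\overline B_1$.

For (i), start at $s=l/2$. Until the process leaves the common portion, $(s-l/2)^2$ has drift at most $Cl$. The mean exit time is therefore at least $cl$.

For (ii), the process away from $0$ is symmetric with respect to $\pi=a^{-2}e^{2\Phi}dx$, with Dirichlet form $\frac12\int a^2|\nabla F|^2d\pi$. Suppose that
\[
\pi\{l/4<s<l/2\}\le\pi\{l/2<s<3l/4\}.
\]
On $\Gamma_1$, the function $F=\min((s-l/4)_+,l/4)$ vanishes on $B_1$ and has Rayleigh quotient at most $32\bar a^2/l^2$. This bounds the principal eigenvalue $\lambda_1$ of the process killed on $\overline B_1$. From the quasi-stationary distribution, the killing time has mean $1/\lambda_1\ge l^2/(32\bar a^2)$. If the displayed inequality fails, use $\Gamma_2$ and replace $s$ by $l-s$.
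\end{proof}

\section{Conclusion}

In dimension at least three, smooth static noisy feedback can navigate every domain of given clearance and volume in expected time $O(v/\rho^{d-1})$, without a map or a sensor and however weak the noise. In the regime of Theorem~\ref{thm:lower}, this matches the worst-case order of fully informed control, and it improves on every law of gradient type by a factor of order $v/(\rho^{d-1}\bar a^2)$.

The law \eqref{eq:law} uses exact position measurements, a number of segments that may be exponential in $v/\rho^d$, and very small length scales. We have not bounded its derivatives or its Stratonovich drift, and we do not propose it as a practical controller. The best time attainable under a Lipschitz constraint remains open. So does the planar problem, where the segments and fibers cannot be made disjoint by general position. We have not treated manifolds.

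\end{document}
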